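\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\FWER}{\mathrm{FWER}}

\begin{document}

\title{\textbf{A short proof of the asymptotic convexity of FWER for correlated normal distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ one-sided tests based on standard normal observations with common correlation $\rho$, each of size $\alpha_n\sim\alpha/n$. A theorem of Das and Bhandari states that the family wise error rate (FWER) is asymptotically convex in $\rho$. We give a short proof by conditioning on the maximum of the independent components instead of the common factor. The only estimates needed for the normal distribution are the union bound and $\phi(x+h)\le\phi(x)e^{-xh}$. The proof shows that, on any compact subinterval of $(0,1)$, the second derivative of FWER is strictly positive for all large $n$. It also gives the convexity of the limit on $[0,1]$ and the asymptotic bound $\alpha(1-\rho)$.
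\end{abstract}

\section{Introduction}

When many hypotheses are tested together, a standard requirement is that the probability of any false rejection, the family wise error rate (FWER), stays below a level $\alpha$. Bonferroni's procedure meets this requirement under every form of dependence, but its true error rate may be far below $\alpha$. The equicorrelated normal model is the simplest one in which this loss can be studied; see, for example, \citet{PS}.

For this model \citet{DB} showed that FWER is asymptotically convex in the correlation $\rho$, and deduced the bound $\alpha(1-\rho)$. They condition on the common factor and differentiate an $n$-th power of the normal c.d.f.\ twice. The resulting three terms are handled with two lemmas, by locating several normal quantiles and splitting the range of integration at them. Since terms tending to zero are discarded, the conclusion is $\liminf_n\FWER''(\rho)\ge0$ for fixed $\rho\in(0,1)$.

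\citet{DeyB} later proved, through three lemmas on powers of the normal c.d.f., that Bonferroni's FWER tends to zero for each $\rho>0$. They remarked that the limit function is therefore convex. \citet{Dey} extended the zero limit to other distributions. This route is shorter than the original one, but it concerns the limit function only and gives no information on the second derivative.

In this work we condition in the opposite order, that is, on the maximum of the independent components. No $n$-th power has to be differentiated. The second derivative becomes the expectation of a normal density times a cubic polynomial, and the constant term of this polynomial decides the sign. We need neither Mills' ratio, nor the growth rate of the cut-off, nor an extreme value limit theorem. The argument gives the strict sign of the second derivative for all large $n$, and one more line gives the limit found by \citet{DeyB}.

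The ingredients are classical. The representation of an equicorrelated maximum through an independent one appears in \citet{OS} and \citet{Berman}. It has been used to estimate lower tail probabilities by \citet{LY} and by \citet{Pal}, who conditions on the maximum as we do. Our scaling of the maximum is the usual one of extreme value theory \citep{LLR}. What we add is the use of these tools to find the sign of the second derivative in $\rho$.

\section{Description of the problem}

Under the intersection of the null hypotheses $H_{0i}:X_i\sim N(0,1)$, $i=1,\dots,n$, let $(X_1,\dots,X_n)$ be jointly normal with $\mathrm{Corr}(X_i,X_j)=\rho\in[0,1]$ for $i\ne j$. Write $\phi$ and $\Phi$ for the p.d.f.\ and c.d.f.\ of $N(0,1)$. The $i$-th test has size $\alpha_n$ and rejects when $X_i>c$, where $c=\Phi^{-1}(1-\alpha_n)$. We study
$$H_n(\rho)=1-\FWER(\rho)=P(X_i\le c\ \text{ for all } i=1,\dots,n).$$
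Primes denote derivatives with respect to $\rho$.

\section{Main theorem}

\begin{theorem}\label{main}
Suppose that $n\alpha_n\to\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For every compact interval $K\subset(0,1)$ there is an $n_0$ such that $H_n''(\rho)<0$ for all $n\ge n_0$ and all $\rho\in K$.
\item[(ii)] On the closed interval $[0,1]$, $H_n$ converges pointwise to a concave function, equal to $e^{-\alpha}$ at $0$ and to $1$ on $(0,1]$.
\end{enumerate}
\end{theorem}

\noindent\underline{Note}:
\begin{enumerate}
\item Parts (i) and (ii) give the two assertions of Theorem 3.1 in the arXiv version of \citet{DB}: that $H_n''\le0$ as $n\to\infty$, and that $H_n$ is asymptotically concave in $[0,1]$.
\item The end points cannot be included in (i). This is shown in the appendix, which is not used in the proof.
\end{enumerate}

At the end points we have $H_n(0)=(1-\alpha_n)^n$ and $H_n(1)=1-\alpha_n$. So the chord of FWER over $[0,1]$ is
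$$\mathscr L(\rho)=\rho\,\alpha_n+(1-\rho)\big[1-(1-\alpha_n)^n\big].$$

\begin{corollary}\label{cor}
For each fixed $\rho\in[0,1]$, $\FWER(\rho)\le\mathscr L(\rho)$ for all large $n$.
\end{corollary}

Since $c\to\infty$ and $\alpha<1$, we assume in the proof that $c\ge1$ and $n\alpha_n\le1$.

\subsection{\underline{Another form of $H_n(\rho)$ and its second derivative}}

Let $Z,Z_1,\dots,Z_n$ be independent $N(0,1)$ variables. We may take $X_i=\sqrt\rho\,Z+\sqrt{1-\rho}\,Z_i$. Put
$$M=\max_{i\le n}Z_i,\qquad T=c\,(M-c).$$
Neither variable depends on $\rho$. For $0<\rho<1$, no hypothesis is rejected exactly when $Z\le(c-\sqrt{1-\rho}\,M)/\sqrt\rho$. Conditioning on $M$ gives
\begin{equation}\label{H}
H_n(\rho)=E[\Phi(u)],\qquad u=ca-\frac{bT}{c},
\end{equation}
where
$$a=\frac{1-\sqrt{1-\rho}}{\sqrt\rho}=\frac{\sqrt\rho}{1+\sqrt{1-\rho}},\qquad b=\frac{\sqrt{1-\rho}}{\sqrt\rho}.$$
The functions $a$ and $b$ are smooth and positive on $(0,1)$ and do not depend on $n$. The second expression for $a$ shows that
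\begin{equation}\label{ab}
a'>0\qquad\text{and}\qquad 0<ab=\frac{\sqrt{1-\rho}}{1+\sqrt{1-\rho}}<\frac12 .
\end{equation}
For fixed $n$, and locally uniformly in $\rho$, the quantities $|u|,|u'|,|u''|$ are at most a constant times $1+|T|$, which has all moments. So we may differentiate (\ref{H}) twice under the expectation:
\begin{equation}\label{H2}
H_n''(\rho)=E\Big[\phi(u)\big(u''-u\,(u')^2\big)\Big].
\end{equation}

\section{Proof of the main theorem}

We first bound the upper tail of $T$ and then read off the sign of (\ref{H2}). Both steps use
\begin{equation}\label{tan}
\phi(x+h)=\phi(x)\,e^{-xh-h^2/2}\le\phi(x)\,e^{-xh}\qquad(x,h\in\mathbb R).
\end{equation}

\subsection{\underline{Step 1: the tail of $T$}}

For $t\ge0$, the union bound and (\ref{tan}) give
\begin{equation}\label{tail}
P(T>t)\le n\int_c^\infty\phi(x+t/c)\,dx\le n\alpha_n\,e^{-t}\le e^{-t}.
\end{equation}
Thus $T$ is stochastically smaller than a standard exponential variable. Also $P(T>0)=1-(1-\alpha_n)^n$. Hence
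\begin{equation}\label{T}
E\big[e^{2T/3}\big]\le3\qquad\text{and}\qquad p_n:=P(0<T\le c)\to1-e^{-\alpha}>0 .
\end{equation}

Part (ii) follows at once. For $0<\rho<1$, by (\ref{H}) and (\ref{tail}),
$$H_n(\rho)\ge P(T\le c)\,\Phi(ca-b)\ge(1-e^{-c})\,\Phi(ca-b)\to1,$$
while $H_n(1)\to1$ and $H_n(0)\to e^{-\alpha}$. The limit is constant except for a smaller value at an end point, so it is concave.

\subsection{\underline{Step 2: the sign of $H_n''(\rho)$}}

Let $\rho\in K$, and let $n$ be so large that $ca\ge b$ throughout $K$. The constants $C_1,C_2$ below depend only on $K$. Multiply out
$$u''-u\,(u')^2=\Big(ca''-\frac{b''T}{c}\Big)-\Big(ca-\frac{bT}{c}\Big)\Big(ca'-\frac{b'T}{c}\Big)^2 .$$
Apart from $-c^3a(a')^2$, every term is $c^jT^k$ with $j\le1$ and $0\le k\le3$, times a coefficient bounded on $K$. So (\ref{H2}) gives
\begin{equation}\label{split}
\Big|H_n''(\rho)+c^3a(a')^2\,E[\phi(u)]\Big|\le C_1\,c\,E\big[\phi(u)(1+|T|)^3\big].
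\end{equation}
We compare both expectations with $\phi(ca)$.

\begin{itemize}
\item If $0<T\le c$, then $0\le u\le ca$. Hence $E[\phi(u)]\ge p_n\,\phi(ca)$.

\item By (\ref{tan}), $\phi(u)\le\phi(ca)\,e^{abT}$. Further, $(1+|t|)^3e^{abt}\le C_2(1+e^{2t/3})$ for all real $t$: for $t\le0$ because $\min_K ab>0$, and for $t\ge0$ because $ab<\frac12$. Hence, by (\ref{T}),
$$E\big[\phi(u)(1+|T|)^3\big]\le4C_2\,\phi(ca).$$
\end{itemize}
Substituting in (\ref{split}),
$$H_n''(\rho)\le-c\,\phi(ca)\Big[c^2\,a(a')^2\,p_n-4C_1C_2\Big].$$
Now $\min_K a(a')^2>0$ by (\ref{ab}), $p_n$ has a positive limit, and $c\to\infty$. So for all large $n$ the bracket is positive throughout $K$. This proves (i), and with it the theorem. \hfill$\square$

\section{Conclusion}

Corollary \ref{cor} holds with equality at $\rho=0$ and $\rho=1$. For $0<\rho<1$ it holds because $\FWER(\rho)\to0$, whereas $\mathscr L(\rho)\to(1-\rho)(1-e^{-\alpha})>0$. For Bonferroni's choice $\alpha_n=\alpha/n$ we have $\mathscr L(\rho)\le\alpha(1-\rho)+\rho\alpha/n$. This recovers the asymptotic bound $\alpha(1-\rho)$ of \citet{DB}.

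The proof also gives the size of the second derivative. Step 2 shows that $E[\phi(u)]/\phi(ca)$ lies between $p_n$ and $4C_2$. So (\ref{split}) implies that, for large $n$ and uniformly on $K$, $\FWER''(\rho)$ lies between two positive constant multiples of $c^3\phi(ca)$. In particular it tends to zero, which is why its sign cannot be found from estimates whose error is only known to be $o(1)$.

\section{Appendix}

The next two lemmas explain why Theorem \ref{main}(i) is stated inside $(0,1)$.

\begin{lemma}
For every $n\ge2$ we have $\FWER(\rho)>\mathscr L(\rho)$ for all $\rho<1$ close enough to $1$. Moreover, $H_n$ is not concave on any interval $[\rho_0,1]$ with $\rho_0<1$.
\end{lemma}

\noindent\textbf{Proof.} With $s=\sqrt{1-\rho}$, we have $H_n(\rho)=E\big[\Phi\big((c-sM)/\sqrt{1-s^2}\big)\big]$. By dominated convergence, the derivative of the right side in $s$ at $s=0$ is $-\phi(c)E[M]$. Here $E[M]>E[Z_1]=0$. Thus
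$$H_n(1)-H_n(\rho)=\FWER(\rho)-\alpha_n\sim\phi(c)\,E[M]\,\sqrt{1-\rho}\qquad(\rho\uparrow1).$$
The first claim follows since $\mathscr L(\rho)-\alpha_n\le1-\rho$. The second follows since concavity on $[\rho_0,1]$ would make $(H_n(1)-H_n(\rho))/(1-\rho)$ bounded above as $\rho\uparrow1$. \hfill$\square$

\begin{lemma}
If $n\alpha_n\to\alpha$ with $0<\alpha<2-\sqrt2$, then $H_n''(0)\to+\infty$.
\end{lemma}

\noindent\textbf{Proof.} We use the identity of \citet{Pl}: the c.d.f.\ $F$ of a nonsingular normal vector with unit variances and correlations $\rho_{ij}$ satisfies $\partial F/\partial\rho_{ij}=\partial_i\partial_jF$ for $i<j$, where $\partial_i=\partial/\partial x_i$. Hence $H_n''(0)$ is the value of $\big(\sum_{i<j}\partial_i\partial_j\big)^2\prod_k\Phi(x_k)$ at $(c,\dots,c)$. Two pairs of indices have two, one or no elements in common. Counting these cases gives, with $\phi$ and $\Phi$ evaluated at $c$,
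$$H_n''(0)=\binom n2\Big[c^2\phi^2\Phi^{n-2}-2(n-2)\,c\,\phi^3\Phi^{n-3}+\binom{n-2}{2}\phi^4\Phi^{n-4}\Big].$$
Since $\Phi(c)^n\to e^{-\alpha}$ and, by Mills' ratio, $n\phi(c)\sim\alpha c$, we get
$$c^{-4}H_n''(0)\to\tfrac14\,\alpha^2e^{-\alpha}\,(2-4\alpha+\alpha^2).$$
This limit is positive for $0<\alpha<2-\sqrt2$. \hfill$\square$

\end{document}
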